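# A sharp trade-off between grades, subsets and support in Condorcet partitions of rankings with ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Non-strict Extended Condorcet Criterion (NXCC) splits a Kemeny aggregation problem along an ordered partition whose comparisons are all strictly preferred by more than half of the judges. This work asks how strongly a partition into $K$ subsets can be supported when any number of judges give complete rankings on a scale of $k$ grades. Support is the least fraction of judges who strictly prefer an alternative to one in a later subset. Its maximum is known to tend to $(k-1)/(2k)$ as $K$ grows. We determine the excess over this limit, up to absolute constant factors, for all $K\ge k\ge2$. For fixed $k$ it has order $K^{-2/(k+1)}$. This gives the sharp rate in theorems of Fremlin and Talagrand and of Trotter and Winkler, and shows that Klazar's bound for $k=2$ is tight. For large $k$, the greatest number of subsets in an NXCC partition lies between $2^{(1-o(1))k}$ and $2.6^k$.

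**Key words:** Rank aggregation; Condorcet criterion; Rankings with ties; Extremal combinatorics.

## 1. Introduction

Many group decisions rest on grades. Referees score proposals and customers rate products, often on a scale much shorter than the list of alternatives. The resulting rankings have many ties (Fagin et al. 2004), and they can be aggregated with the distance of Kemeny and Snell (1962). Since this problem is NP-hard, it is useful to split an instance before solving it.

The Extended Condorcet Criterion (XCC) of Truchon (1998) splits along simple majorities. Yoo and Escobedo (2021) observed that this is invalid when ties are allowed. They introduced NXCC, which uses *decisive* majorities, and proved that Kemeny aggregation satisfies it. Kawashima and Sukegawa (2026) refined the criterion and extended it to arbitrary pairwise weights. These works establish when a split is valid. They do not address how many parts a grading scale permits.

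In this respect the two criteria are far apart. Two grades allow XCC partitions of any length: let judge $\ell$ give the better grade to the first $\ell$ alternatives. However, each consecutive comparison is then made by only one judge. This suggests the question studied here. *With $k$ grades, how close to decisive can all the majorities in a partition with $K$ subsets be?*

The closest earlier work is in combinatorial probability. In every infinite sequence of random variables with values in $\{1,\dots,k\}$,
$$\inf_{i<j}\Pr(X_i<X_j)\le\frac{k-1}{2k}.$$
This goes back to Fremlin and Talagrand (1985); see Berarducci et al. (2012, Lemma 3.2) for this form. For $k=2$ and $K$ variables, Trotter and Winkler (1998) proved the inequality with error $O(K^{-1/2})$, which Klazar (n.d.) improved to $O(K^{-2/3})$. Gowers and Long (2021, Theorem 1.15), generalizing a problem of Loh (2015), obtained the same threshold for tuples of integers. We know of no earlier matching construction for $k=2$, and of no determination of the rate for any $k\ge3$.

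This paper makes three contributions. First, it determines the best possible error term for all $K\ge k\ge2$, up to absolute constants. Second, it confines the exponential growth rate of the longest NXCC partition between $2$ and $2.6$. Third, it finds the surcharge on tied pairs at which the corresponding criterion begins to allow arbitrarily long partitions, together with the critical exponent.

Section 2 gives the definitions. Section 3 proves the upper bound, and Section 4 constructs profiles that match it. Section 5 applies the results to decomposition, and Section 6 concludes. Two longer proofs appear in the appendices.

## 2. Ordered partitions and their support

All rankings are complete. In a *$k$-grade profile*, each judge $\ell\in L$ gives each alternative $v_i\in V$ a grade $a_i^\ell\in[k]=\{1,\dots,k\}$, with smaller grades preferred. The sets $V$ and $L$ are finite but otherwise unrestricted, and $k\ge2$.

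| Symbol | Meaning |
|---|---|
| $p_{ij}$ | Number of judges with $a_i^\ell<a_j^\ell$ |
| $t_{ij}$ | Number of judges with $a_i^\ell=a_j^\ell$ |
| $q_k$ | $(k-1)/(2k)$ |
| $\alpha$ | $2/k$ |
| $\omega$ | $e^{2\pi\mathrm i/k}$, where $\mathrm i$ is the imaginary unit |

**Table 1** Notation

**Definition 2.1** *The support of an ordered partition $(V^1,\dots,V^K)$ of $V$ is the minimum of $p_{ij}/|L|$ over all pairs with $v_i$ in an earlier subset than $v_j$. Let $q(k,K)$ be the greatest support of a partition into $K\ge2$ nonempty subsets, over all $k$-grade profiles.*

The partition is an *XCC partition* if $p_{ij}>p_{ji}$ for all these pairs. It is an *NXCC partition* if $p_{ij}>p_{ji}+t_{ij}$ for all of them, that is, if its support exceeds $1/2$. Table 2, taken from Gowers and Long (2021), shows that an NXCC partition can have more subsets than there are grades.

| | $v_1$ | $v_2$ | $v_3$ | $v_4$ | $v_5$ | $v_6$ | $v_7$ | $v_8$ |
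|---|---|---|---|---|---|---|---|---|
| $\boldsymbol a^1$ | 1 | 1 | 2 | 2 | 3 | 3 | 4 | 4 |
| $\boldsymbol a^2$ | 1 | 2 | 1 | 2 | 3 | 4 | 3 | 4 |
| $\boldsymbol a^3$ | 1 | 2 | 3 | 4 | 1 | 2 | 3 | 4 |

**Table 2** Eight singletons with support $2/3$ on four grades

Keeping one alternative from each subset and choosing a judge at random gives
$$q(k,K)=\max_X\ \min_{i<j}\Pr(X_i<X_j),\tag{1}$$
where $X$ ranges over random vectors in $[k]^K$. Indeed, the right-hand side is a linear program with rational data, so it has a rational optimal distribution, which is a profile. Independent uniform grades show that $q(k,K)\ge q_k$. Clearly $q(k,K)=1$ when $K\le k$.

The upper bound and the main construction use the same elementary inequality, with exponents $\alpha$ and $1-\alpha$, respectively. Complex powers are principal values.

**Lemma 2.2** *If $0\le\gamma\le1$, $|\theta|\le(1-\gamma)\pi/2$ and $\operatorname{Re}w>0$, then*
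$$\operatorname{Re}\big(e^{\mathrm i\theta}w^{\pm\gamma}\big)\ge\gamma\,|w|^{\pm\gamma-1}\operatorname{Re}w.$$

*Proof.* Let $\psi=\arg w$. By concavity of the sine,
$$\cos(\theta\pm\gamma\psi)\ge\sin\big(\gamma(\pi/2-|\psi|)\big)\ge\gamma\cos\psi.$$
Multiply by $|w|^{\pm\gamma}$. ■

## 3. An upper bound on the support

### 3.1. An explicit inequality

To bound (1), we choose nonnegative weights on the pairs $i<j$ such that no single grade vector orders much more than a fraction $q_k$ of the weight correctly. For $S>0$, define
$$B_m(S)=\max_{0\le\sigma\le S}\Big(1-\cosh\sigma+\frac{\sinh\sigma}{m}\Big),\qquad B(S)=\sum_{m\ge1}B_m(S).$$

**Lemma 3.1** *Let $K\ge3k^3$ and $S=\frac{2}{k+1}\ln(K/k^3)$. Then*
$$k\,\big(q(k,K)-q_k\big)\,(\cosh S-1)\le B(S)+\frac{15}{k}.$$

*Proof.* See Appendix A.

We have $B_1(S)=1-e^{-S}$. Also, $\cosh\sigma-m^{-1}\sinh\sigma\ge\sqrt{1-m^{-2}}$, so
$$0\le B_m(S)\le\min\Big\{\frac{\sinh S}{m},\ \frac{m^{-2}}{1+\sqrt{1-m^{-2}}}\Big\}.\tag{2}$$
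In particular,
$$B(S)\le1-e^{-S}+\frac{\pi^2/6-1}{1+\sqrt3/2}<1.35-e^{-S}.\tag{3}$$

### 3.2. Evaluating the bound

For $K\ge k$, put
$$\Delta(k,K)=\begin{cases}\dfrac{\ln(ek/\ln K)}{\ln K}&\text{if }K\le e^k,\\[3mm]\dfrac{K^{-2/(k+1)}}{k}&\text{if }K>e^k.\end{cases}$$

**Proposition 3.2** *There is an absolute constant $C$ such that $q(k,K)-q_k\le C\Delta(k,K)$ for all $K\ge k\ge2$.*

*Proof.* All implied constants are absolute. If $K<k^6$, then $\Delta(k,K)$ is bounded below by a positive constant and there is nothing to prove. Otherwise Lemma 3.1 applies, and
$$\frac{\ln K}{k+1}\le S\le\frac{2\ln K}{k+1}.$$

If $K>e^k$, then $S\ge2/3$, so $\cosh S-1=\Omega(e^S)$. By (3), the excess $q(k,K)-q_k$ is $O(e^{-S}/k)$. This suffices, since $e^{-S}=k^{6/(k+1)}K^{-2/(k+1)}$ and $k^{6/(k+1)}$ is bounded.

If $K\le e^k$, then $S\le2$, and (2) gives
$$B(S)\le\sum_{m\ge1}\min\{2S/m,\ m^{-2}\}=O\big(S\ln(2e/S)\big).$$
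Moreover, $1/k=O(S)$ and $\cosh S-1\ge S^2/2$. The excess is therefore $O\big(\ln(2e/S)/(kS)\big)=O(\Delta(k,K))$. ■

## 4. Profiles that attain the bound

### 4.1. A construction for long partitions

In the first construction, correlations between grades support the comparisons between nearby alternatives. A slow drift in the distribution of the grades supports the distant ones.

We use an identity of Haagerup (1987). If $(G,G')$ is a circularly symmetric complex Gaussian vector with unit variances and $\mathbb E\,G\overline{G'}=z$, then
$$\mathbb E\,\frac{G\,\overline{G'}}{|G||G'|}=z\int_0^{\pi/2}\frac{\cos^2t}{\sqrt{1-|z|^2\sin^2t}}\,dt.\tag{4}$$
Thus normalizing the variables multiplies their correlation by a real number that is at least $\pi/4$.

**Proposition 4.1** *For all $k,K\ge2$, there is a random vector $X\in[k]^K$ such that, for all $i<j$,*
$$\Pr(X_i<X_j)\ge q_k+\frac{K^{-2/(k+1)}}{2000\,k}\qquad\text{and}\qquad\Pr(X_i<X_j)>\Pr(X_i>X_j).$$

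*Proof.* Set
$$T=K^{k/(k+1)},\qquad\varepsilon=T^{-\alpha}=K^{-2/(k+1)},\qquad\rho=1-\frac1{2T}.$$
Note that $T/K=\sqrt\varepsilon$. With $w=1-\rho z$, define
$$F(z)=1+e^{\mathrm i\pi/k}w^{\alpha-1}-\frac{\varepsilon}{6w}=\sum_{d\ge0}F_dz^d.$$

We claim that $\operatorname{Re}F\ge0$ on the unit circle, where $|w|\ge\operatorname{Re}w\ge1/(2T)$. If $k=2$, the middle term equals $\mathrm i$ and the last has modulus at most $1/3$. If $k\ge3$, Lemma 2.2 with $\gamma=1-\alpha\ge1/3$ gives
$$\operatorname{Re}\big(e^{\mathrm i\pi/k}w^{\alpha-1}\big)\ge(1-\alpha)|w|^\alpha\operatorname{Re}\frac1w\ge\frac\varepsilon6\operatorname{Re}\frac1w.$$
This proves the claim.

The Fourier coefficients of the nonnegative function $2\operatorname{Re}F$ form a positive semidefinite sequence. Its central term is $R=2\operatorname{Re}F_0\in(0,4]$. Hence there is a circularly symmetric Gaussian vector $(G_1,\dots,G_K)$ with unit variances and $\mathbb E\,G_j\overline{G_i}=F_{j-i}/R$ for $i<j$.

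Let $g_j=G_j/(4|G_j|)$. By symmetry, $\mathbb Eg_j=\mathbb Eg_ig_j=0$. Fix $i<j$ and put $d=j-i$. By (4),
$$C_{ij}:=\mathbb E\,g_j\overline{g_i}=\gamma_d\,\rho^d\Big(e^{\mathrm i\pi/k}b_d-\frac\varepsilon6\Big),\qquad\gamma_d\ge\frac{\pi}{256}>\frac1{100},\tag{5}$$
where $b_d\ge0$ is the coefficient of $z^d$ in $(1-z)^{\alpha-1}$.

Put $m_j=j\sqrt\varepsilon/(40K)$. Let $\chi(1)=-1$, $\chi(k)=1$, and $\chi(y)=0$ for the other grades. Given $G$, draw the grades independently with
$$\Pr(X_j=y\mid G)=\frac1k\Big(1+m_j\chi(y)+2\operatorname{Re}(g_j\omega^{-y})\Big).$$
These numbers are nonnegative and sum to one. Averaging over $G$,
$$k^2\Pr(X_i=y,X_j=y')=\big(1+m_i\chi(y)\big)\big(1+m_j\chi(y')\big)+2\operatorname{Re}\big(C_{ij}\omega^{y-y'}\big).$$

We sum over $y<y'$, using
$$\sum_{y<y'}\omega^{y-y'}=\frac k{\omega-1},\qquad\operatorname{Re}\frac{e^{\mathrm i\pi/k}}{\omega-1}=0,\qquad\operatorname{Re}\frac1{\omega-1}=-\frac12.$$
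The term of (5) containing $b_d$ disappears, leaving
$$\Pr(X_i<X_j)-q_k=\frac{\gamma_d\rho^d\varepsilon}{6k}+\frac{(k-1)(m_j-m_i)}{k^2}-\frac{m_im_j}{k^2}.$$
The first two terms are positive, and the subtracted term is at most $\varepsilon/(3200k)$. If $d\le T$, then $\rho^d\ge1/2$ and the first term is at least $\varepsilon/(1200k)$. If $d>T$, the second is at least $\varepsilon/(80k)$. In both cases the total is at least $\varepsilon/(2000k)$.

Summing over $y>y'$ as well gives
$$\Pr(X_i<X_j)-\Pr(X_i>X_j)=\frac{2(k-1)(m_j-m_i)}{k^2}+\frac2k\cot\frac\pi k\,\operatorname{Im}C_{ij}.$$
This is positive, since $\operatorname{Im}C_{ij}\ge0$ by (5). ■

### 4.2. A construction for long scales

When $k$ is large compared with $\ln K$, each judge can attend to one digit of the index of an alternative. Dividing digits among judges is also the idea behind Table 2 and Proposition 1.12 of Gowers and Long (2021). Here, random rotations make a judge neutral on the pairs decided by other digits.

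**Proposition 4.2** *Let $b\ge2$ be an integer and $D=\lceil\log_bK\rceil$. There is a random vector $X\in[k]^K$ such that, for all $i<j$,*
$$\Pr(X_i<X_j)\ge\frac12+\frac1{4D}-\frac{4b}k.$$

*Proof.* Label the alternatives in lexicographic order by strings in $\{0,\dots,b-1\}^D$. Choose a position $t\in[D]$ uniformly. Independently, give each prefix of length $t-1$ a uniform point of $[0,1)$, and each alternative $j$ a uniform $\xi_j\in[0,1)$. If the prefix of $j$ received the point $U$ and its $t$-th digit is $y$, set
$$\Theta_j=U+\frac{y+\xi_j}{4b}\pmod 1,\qquad X_j=1+\lfloor k\Theta_j\rfloor.$$

Suppose that the labels of $i<j$ first differ at position $t^*$. If $t\ne t^*$, then $X_i$ and $X_j$ are exchangeable. If $t=t^*$, then $\Theta_j-\Theta_i$ modulo $1$ lies in $(0,1/4)$ and is independent of the uniform point $\Theta_i$. In that case $X_i>X_j$ has probability at most $1/4$. Altogether,
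$$\Pr(X_i>X_j)\le\frac12-\frac1{4D}.$$
Given everything except $\xi_j$, the point $\Theta_j$ has density at most $4b$. Hence $\Pr(X_i=X_j)\le4b/k$, and the result follows. ■

### 4.3. The trade-off

**Theorem 4.3** *There are absolute constants $c,C>0$ such that, for all $K\ge k\ge2$,*
$$c\,\Delta(k,K)\le q(k,K)-\frac{k-1}{2k}\le C\,\Delta(k,K).$$
*The lower bound holds even if only XCC partitions are allowed. In particular, for each fixed $k\ge2$,*
$$q(k,K)=\frac{k-1}{2k}+\Theta\big(K^{-2/(k+1)}\big)\qquad(K\to\infty).$$

*Proof.* The upper bound is Proposition 3.2. For $K>e^k$, the lower bound is Proposition 4.1.

Suppose that $K\le e^k$, and let $b=\lfloor k/(32\lceil\log_2K\rceil)\rfloor$. If $b<2$, then $\ln K=\Theta(k)$ and $\Delta(k,K)=O(1/k)$. Proposition 4.1 again suffices, since $K^{-2/(k+1)}\ge e^{-2}$.

If $b\ge2$, apply Proposition 4.2. We have $4b/k\le1/(8D)$, and $D\le2\ln K/\ln b$ because $b\le K$. Thus
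$$q(k,K)\ge\frac12+\frac{\ln b}{16\ln K}.$$
Since $k/\ln K=O(b)$, the last term is $\Omega(\Delta(k,K))$.

In every case $\Pr(X_i<X_j)>\Pr(X_i>X_j)$ for all $i<j$. A sufficiently close rational distribution keeps these strict inequalities and half of the excess. It is a profile in which the singletons form an XCC partition. ■

The theorem also settles the rate in two settings cited in Section 1.

- A graph on $[K]$ has no increasing path with $k$ edges exactly when its vertices can be graded in $[k]$ so that grades increase along every edge. Hence $q(k,K)$ is the greatest minimum edge probability of a random graph that never contains such a path. This is the finite form of the problem treated by Fremlin and Talagrand (1985).
- Consider sequences in $[k]^r$ in which each tuple exceeds every earlier tuple in at least $(q_k+\delta)r$ coordinates. Gowers and Long (2021) showed that their length is bounded independently of $r$. For fixed $k$, the best such bound has order $\delta^{-(k+1)/2}$ as $\delta\downarrow0$.

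## 5. Implications for structural decomposition

### 5.1. The length of an NXCC partition

Let $N(k)$ be the greatest number of subsets in an NXCC partition of a $k$-grade profile. Equivalently, it is the greatest $K$ with $q(k,K)>1/2$. Theorem 4.3 shows that $N(k)$ grows exponentially. A more efficient construction narrows down the base.

**Lemma 5.1** *For each $0<\beta<\ln2$, there is $\eta>0$ with the following property. For all sufficiently large $k$ and $K=\lfloor e^{\beta k}\rfloor$, some random vector $X\in[k]^K$ satisfies $\Pr(X_i<X_j)\ge1/2+\eta/k$ for all $i<j$.*

*Proof.* See Appendix B.

**Theorem 5.2** *For every $k\ge2$, we have $N(k)\le k^3(7.4+60/k)^{(k+1)/2}$. For sufficiently large $k$,*
$$2^{(1-o(1))k}\le N(k)\le2.6^k.$$
*For each fixed $0<\beta<\ln2$ and large $k$, $O_\beta(k^3)$ judges suffice to produce $\lfloor e^{\beta k}\rfloor$ subsets.*

*Proof.* Consider an NXCC partition with $K$ subsets. For the upper bounds we may assume $K\ge3k^3$. Since $k(q(k,K)-q_k)>1/2$, Lemma 3.1 and (3) give
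$$e^S+5e^{-S}<7.4+\frac{60}k,\qquad e^S=(K/k^3)^{2/(k+1)}.$$
Dropping $5e^{-S}$ proves the first bound. If $K\ge2.6^k$, then $e^S\ge6.76-o(1)$, so the left-hand side is at least $7.49-o(1)$. This is impossible for large $k$.

For the lower bound, sample $\lceil k^3/\eta^2\rceil$ independent judges from Lemma 5.1. By Hoeffding's inequality, a given pair lacks a decisive majority with probability at most $e^{-2k}$. There are fewer than $4^k$ pairs, so some sample succeeds for all of them. Finally, let $\beta$ approach $\ln2$. ■

### 5.2. A surcharge on ties

A decision-maker who wants fewer ties can charge for them. For $\lambda\ge0$, consider minimizing
$$\sum_{\ell\in L}d_{KS}(\boldsymbol a^\ell,\boldsymbol r)+\lambda|L|\cdot\#\{i<j:r_i=r_j\}\tag{6}$$
over complete rankings $\boldsymbol r$ with ties, where
$$d_{KS}(\boldsymbol a,\boldsymbol r)=\sum_{i<j}|\operatorname{sign}(a_i-a_j)-\operatorname{sign}(r_i-r_j)|.$$
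Call an XCC partition *$\lambda$-decisive* if its support exceeds $(1-\lambda)/2$. The case $\lambda=0$ is NXCC.

Every minimizer of (6) ranks the subsets of a $\lambda$-decisive partition strictly in order. This is an instance of Theorem 1 of Kawashima and Sukegawa (2026), and it is easy to verify directly. Placing $v_i$ before, level with, or after $v_j$ costs, respectively,
$$2p_{ji}+t_{ij},\qquad p_{ij}+p_{ji}+\lambda|L|,\qquad2p_{ij}+t_{ij}.$$
The first cost is the unique minimum exactly when $p_{ij}>p_{ji}$ and $p_{ij}>(1-\lambda)|L|/2$. A ranking that violates the partition is therefore improved by concatenating its restrictions to the subsets.

**Corollary 5.3** *Fix $k\ge2$. If $\lambda\ge1/k$, then $k$-grade profiles admit arbitrarily long $\lambda$-decisive partitions. If $\lambda<1/k$, the greatest length is finite, and as $\lambda\uparrow1/k$ it is*
$$\Theta_k\big((1/k-\lambda)^{-(k+1)/2}\big).$$

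*Proof.* We have $(1-\lambda)/2=q_k+(1/k-\lambda)/2$. Apply Theorem 4.3, including its statement about XCC partitions. ■

## 6. Conclusion

The grading scale limits how finely strong majorities can separate the alternatives, regardless of the number of judges. This paper determines the excess support of the best partition up to absolute constants, for every scale and every partition at least as long as the scale. For a fixed scale, the exponent is exactly $2/(k+1)$.

The results concern extremal profiles of complete rankings and do not predict the partitions found in typical data. The leading constant in Theorem 4.3 is not determined, and neither is the exact exponential growth rate in Theorem 5.2.

## Appendices

### A. Proof of Lemma 3.1

**The weights.** Put $T=(K/k^3)^{k/(k+1)}$ and $\rho=1-1/T$. Then
$$T\ge2,\qquad S=\alpha\ln T,\qquad T^{2+\alpha}=K^2/k^6.$$
Define
$$H(z)=(1-\rho z)^{-\alpha}+(1-\rho z)^\alpha-2=\sum_{d\ge1}h_dz^d.$$
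Since $H(z)=2\cosh(-\alpha\log(1-\rho z))-2$, all $h_d$ are nonnegative, and $H(1)=2(\cosh S-1)$. The nonconstant coefficients of $(1-\rho z)^\alpha$ are nonpositive, because $\alpha\le1$. Differentiating $(1-\rho z)^{-\alpha}$ at $z=1$ therefore gives
$$\sum_dd^2h_d\le\alpha T^{1+\alpha}+\alpha(\alpha+1)T^{2+\alpha}\le3T^{2+\alpha}.$$

Let $\varphi_j$ be a positive multiple of $\sin(\pi j/(K+1))$ for $j\in[K]$ and zero otherwise, normalized by $\sum_j\varphi_j^2=1$. Then
$$\sum_{j\in\mathbb Z}(\varphi_{j+1}-\varphi_j)^2=2-2\cos\frac{\pi}{K+1}\le\frac{\pi^2}{K^2}.\tag{7}$$
By the triangle inequality in $\ell^2$, it follows that $\sum_j\varphi_j\varphi_{j+d}\ge1-\pi^2d^2/(2K^2)$. Give the pair $i<j$ the weight $W_{ij}=h_{j-i}\varphi_i\varphi_j\ge0$. The total weight satisfies
$$\sum_{i<j}W_{ij}\ge H(1)-\frac{15}{k^6}\ge2(\cosh S-1)-\frac1{k^2}.\tag{8}$$

We will show that every $x\in[k]^K$ satisfies
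$$Q(x):=\sum_{i<j}W_{ij}\big(\mathbb 1[x_i<x_j]-q_k\big)\le\frac{2B(S)}k+\frac{29}{k^2}.\tag{9}$$
The lemma follows by averaging (9) over an optimal $X$ in (1), using (8) and $0\le q(k,K)-q_k\le1$.

**Fourier expansion.** For integers $|d|<k$, we have $\mathbb 1[d>0]-d/k=((-d)\bmod k)/k$. Expanding this periodic function gives, for $y,y'\in[k]$,
$$\mathbb 1[y<y']-q_k=\frac{y'-y}k+\sum_{n=1}^{k-1}c_n\omega^{n(y'-y)},\qquad c_n=\frac1{k(\omega^n-1)}=-\frac{1+\mathrm i\cot(\pi n/k)}{2k}.$$
Fix $x$, and define
$$U_n(\theta)=\sum_j\varphi_j\omega^{nx_j}e^{-\mathrm ij\theta},\qquad Y(\theta)=\sum_j\varphi_j\Big(x_j-\frac{k+1}2\Big)e^{-\mathrm ij\theta},\qquad U=\Big(\sum_{n=1}^{k-1}|U_n|^2\Big)^{1/2}.$$
Below, integrals are averages over $\theta\in[-\pi,\pi]$, and $H$ stands for $H(e^{\mathrm i\theta})$. Thus $\int|U_n|^2=1$.

On $[k]$, the function $y-(k+1)/2$ has mean zero and mean square at most $k^2/4$. Expanding it in the characters $\omega^{ny}$ and applying Cauchy–Schwarz gives $|Y|\le kU/2$. Moreover,
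$$\sum_{i<j}W_{ij}\omega^{n(x_j-x_i)}=\int H|U_n|^2,\qquad\sum_{i<j}W_{ij}(x_j-x_i)=\int H\,\big(Y\overline{U_0}-U_0\overline Y\big).$$
The last bracket is purely imaginary. Taking real parts, we obtain
$$Q(x)\le\sum_{n=1}^{k-1}\int\operatorname{Re}(c_nH)|U_n|^2+\int|\operatorname{Im}H|\,|U_0|\,U.\tag{10}$$

**Two pointwise bounds.** Write $w=1-\rho e^{\mathrm i\theta}=re^{\mathrm i\psi}$ with $|\psi|<\pi/2$. Then
$$1/T\le r\cos\psi\le r\le2,\qquad r|\sin\psi|\le|1-e^{\mathrm i\theta}|.$$
Put $\sigma=\alpha|\ln r|\le S$ and $\tau=\alpha|\psi|<\pi/k$, so that
$$\operatorname{Re}H=2(\cosh\sigma\cos\tau-1),\qquad|\operatorname{Im}H|=2\sinh\sigma\sin\tau.$$

Let $m=\min\{n,k-n\}$. We have $|\cot(\pi n/k)|\sin\tau\le(\cos\tau)/m$. This is trivial if $m=k/2$, and otherwise follows from $\tan(\pi m/k)\ge m\tan(\pi/k)$. Hence
$$k\operatorname{Re}(c_nH)\le1-\cos\tau\Big(\cosh\sigma-\frac{\sinh\sigma}m\Big)\le B_m(S)+1-\cos\tau\le B_m(S)+\frac5{k^2}.\tag{11}$$

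Next, $-2kc_n$ has real part $1$, modulus at least $1$, and argument at most $(1-\alpha)\pi/2$ in absolute value. Apply Lemma 2.2 with $\gamma=\alpha$ to both $w^{-\alpha}$ and $w^\alpha$. This gives
$$k\operatorname{Re}(c_nH)\le1-\frac\alpha2r^{-1-\alpha}\operatorname{Re}w\le1-\frac{r^{-1-\alpha}}{kT}.\tag{12}$$
Averaging (11) and (12) with weights $1-k^{-2}$ and $k^{-2}$ yields
$$\operatorname{Re}(c_nH)\le\frac{B_m(S)}k+\frac6{k^3}-\frac{r^{-1-\alpha}}{k^4T}.$$

**Absorbing the linear term.** Since $r^{2\alpha}\le4$,
$$|\operatorname{Im}H|=|r^{-\alpha}-r^\alpha|\sin\tau\le3r^{-1-\alpha}|1-e^{\mathrm i\theta}|.$$
Each value of $m$ occurs for at most two indices $n$. Thus (10) becomes
$$Q(x)\le\frac{2B(S)}k+\frac6{k^2}+\int r^{-1-\alpha}\Big(3|1-e^{\mathrm i\theta}|\,|U_0|\,U-\frac{U^2}{k^4T}\Big).$$
Maximize the bracket over $U$, use $r\ge1/T$, and apply Parseval's identity with (7). The integral is at most
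$$\frac94k^4T^{2+\alpha}\int|1-e^{\mathrm i\theta}|^2|U_0|^2\le\frac{9\pi^2}4\,\frac{k^4T^{2+\alpha}}{K^2}\le\frac{23}{k^2}.$$
This proves (9). ■

### B. Proof of Lemma 5.1

We arrange the grades around a circle. As the index of the alternative increases, its position makes forward turns at random places and on many length scales. Implied constants may depend on $\beta$, but not on $k$, on the pair of alternatives, or on the frequency $n$.

**A single turn.** Let $\zeta(v)=(1+\mathrm iv)/(1-\mathrm iv)=e^{2\mathrm i\arctan v}$. For $n\ge1$ and $\tau>0$, put
$$J_n(\tau)=\int_{\mathbb R}\big(\zeta(v+\tau)^n\overline{\zeta(v)}^{\,n}-1\big)\,dv,\qquad E_n(t)=J_n(e^t)+4\pi n\,\mathbb 1[t>0].$$
We claim that
$$|E_n(t)|=O\big(n^2e^{-|t|/2}\big),\qquad\int_{\mathbb R}\operatorname{Im}E_n(t)\,dt=2\pi^2n.\tag{13}$$

First, $|J_n(\tau)|\le2\pi n\tau$, because $\int(\arctan(v+\tau)-\arctan v)\,dv=\pi\tau$. Next let $f=\zeta^n-(-1)^n$, so that $|f(v)|\le2n/\sqrt{1+v^2}$. The function $f(v+\tau)-f(v)$ is integrable with integral zero. Therefore
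$$J_n(\tau)=R(\tau)-R(0),\qquad R(\tau)=\int f(v+\tau)\overline{f(v)}\,dv.$$
The bound on $f$ gives $R(\tau)=O(n^2\tau^{-1/2})$ for $\tau\ge1$. The substitution $v=\cot(\theta/2)$ gives
$$R(0)=2\int_0^{2\pi}\frac{\sin^2(n\theta/2)}{\sin^2(\theta/2)}\,d\theta=4\pi n.$$
This proves the first part of (13).

The rational function $f$ vanishes at infinity and has no pole in the closed upper half-plane, so it has only nonnegative frequencies. By Plancherel's theorem, $R(\tau)=\int_0^\infty e^{\mathrm i\xi\tau}g(\xi)\,d\xi$ for some $g\ge0$ of integral $4\pi n$. Dirichlet's integral and bounded convergence give
$$\int_0^\infty\operatorname{Im}R(\tau)\,\frac{d\tau}\tau=\frac\pi2\cdot4\pi n,$$
which is the second part.

**The distribution.** Choose $\epsilon>0$, $\kappa>1$ and $A$ with $e^{\kappa(\beta+2\epsilon)}<A<2$. On $I=[-\epsilon,\beta+\epsilon]$, let
$$y(\sigma)=Ae^{-\kappa(\sigma+\epsilon)}-1.$$
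Then $0<y\le y_0:=A-1<1$ and $-y'=\kappa(1+y)$. Put $\nu=-y'/(4\pi y)$ on $I$, and $\nu=0$ elsewhere.

Take the following independent random objects:

- a Poisson process of points $(u,s)\in\mathbb R^2$ with intensity $k^{-1}\nu(s/k)e^{-s}\,du\,ds$;
- a uniform angle $\Theta$;
- Cauchy variables $\xi_1,\dots,\xi_K$ with $\mathbb Ee^{\mathrm in\xi_j}=y_0^{|n|/2}$.

Define
$$\Theta_j=\Theta+\xi_j+2\sum_{(u,s)}\Big(\arctan\big((j-u)e^{-s}\big)-\arctan\big(-ue^{-s}\big)\Big).$$
The sum has nonnegative terms and finite expectation, so it converges almost surely. Reduce $\Theta_j$ to $[0,2\pi)$ and set $X_j=1+\lfloor k\Theta_j/(2\pi)\rfloor$.

**Comparing two alternatives.** Fix $i<j$, and put $d=j-i$ and $\sigma=(\ln d)/k\in[0,\beta]$. Let $\delta$ be the fractional part of $(\Theta_j-\Theta_i)/(2\pi)$, and let $\phi_n=\mathbb Ee^{2\pi\mathrm in\delta}$. The Cauchy variables ensure that $|\phi_n|\le y_0^n$. Hence $\delta$ has a density bounded by $1+2\sum_{n\ge1}|\phi_n|$.

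The angle $\Theta_i$ is uniform and independent of $\delta$. Consequently,
$$\Pr(X_i<X_j\mid\delta)=1-\delta-\max\{1-k\delta,0\}.$$
The boundedly convergent Fourier series of $1/2-\delta$ now gives
$$\Pr(X_i<X_j)\ge\frac12+\sum_{n\ge1}\frac{\operatorname{Im}\phi_n}{\pi n}-\frac1{2k}\Big(1+2\sum_{n\ge1}|\phi_n|\Big).\tag{14}$$

By the exponential formula for Poisson processes, with the substitution $t=\ln d-s$,
$$\phi_n=y_0^n\exp\Big(\frac1k\int\nu(\sigma-t/k)J_n(e^t)\,dt\Big)=y(\sigma)^ne^{z_n},\qquad z_n=\frac1k\int\nu(\sigma-t/k)E_n(t)\,dt.$$
Here we used $4\pi\int_{-\epsilon}^\sigma\nu=\ln(y_0/y(\sigma))$.

The function $\nu$ is bounded and is Lipschitz on $I$, and $\sigma$ is at least $\epsilon$ away from the ends of $I$. Hence $|\nu(\sigma-t/k)-\nu(\sigma)|=O(|t|/k)$ for all $t$. By (13),
$$z_n=O(n^2/k),\qquad\operatorname{Im}z_n=\frac{2\pi^2n\,\nu(\sigma)}k+O(n^2/k^2).$$

Write $y=y(\sigma)$. Both $|\phi_n|$ and $y^n$ are at most $y_0^n$, so the mean value theorem gives $|\phi_n|=y^n+O(y_0^nn^2/k)$. It follows that
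$$\operatorname{Im}\phi_n=|\phi_n|\sin(\operatorname{Im}z_n)=\frac{2\pi^2n\,\nu(\sigma)\,y^n}k+O(y_0^nn^4/k^2).$$
The errors are summable in $n$. Substituting into (14), and using $4\pi\nu(\sigma)y=\kappa(1+y)$, gives
$$\Pr(X_i<X_j)\ge\frac12+\frac{\kappa-1}{2k}\cdot\frac{1+y}{1-y}-O(k^{-2}).$$
The lemma follows with $\eta=(\kappa-1)/4$. ■

## References

Berarducci A, Majer P, Novaga M (2012) Infinite paths and cliques in random graphs. *Fundamenta Mathematicae* 216:163–191. Numbering follows arXiv:0809.2335.

Fagin R, Kumar R, Mahdian M, Sivakumar D, Vee E (2004) Comparing and aggregating rankings with ties. *Proceedings of the 23rd ACM Symposium on Principles of Database Systems*, 47–58.

Fremlin DH, Talagrand M (1985) Subgraphs of random graphs. *Transactions of the American Mathematical Society* 291:551–582.

Gowers WT, Long J (2021) The length of an $s$-increasing sequence of $r$-tuples. *Combinatorics, Probability and Computing* 30:686–721. Numbering follows arXiv:1609.08688.

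Haagerup U (1987) A new upper bound for the complex Grothendieck constant. *Israel Journal of Mathematics* 60:199–224.

Kawashima D, Sukegawa N (2026) Condorcet-type properties of the linear ordering problem with ties. arXiv:2609.19593.

Kemeny JG, Snell JL (1962) Preference ranking: An axiomatic approach. *Mathematical Models in the Social Sciences*, 9–23 (Boston: Ginn).

Klazar M (n.d.) Comments on a result of Trotter and Winkler in combinatorial probability. Extended abstract, kam.mff.cuni.cz/~klazar/commtw.pdf.

Loh PS (2015) Directed paths: From Ramsey to Ruzsa and Szemerédi. arXiv:1505.07312.

Trotter WT, Winkler P (1998) Ramsey theory and sequences of random variables. *Combinatorics, Probability and Computing* 7:221–238.

Truchon M (1998) An extension of the Condorcet criterion and Kemeny orders. Cahier 9813, Université Laval.

Yoo Y, Escobedo AR (2021) A new binary programming formulation and social choice property for Kemeny rank aggregation. *Decision Analysis* 18(4):296–320.
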